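# Lagrange's Theorem For Matrix Square Roots: A Counterexample And A Repair By Bordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continued fractions whose partial quotients are positive definite integer matrices are studied for the square root of a positive definite integer matrix $S$ of size $n$. An infinite expansion can exist only if $S^{1/2}$ carries no nonzero integer vector to an integer vector. A $4\times4$ example shows that this condition is not sufficient. It is, however, exactly the condition under which $S$ can be bordered by a diagonal integer matrix so that the enlarged square root has a periodic expansion. If in addition $S>I$, the period can be made equal to four. An application is given to Riccati equations whose symplectic matrix has integer entries.

## I. Introduction

Repperger [1] derived a matrix square root algorithm, for $S>I$, from Euclid's expansion of $\sqrt3$. His algorithm is the continued fraction with partial quotients $I,\ 2(S-I)^{-1},\ 2I,\ 2(S-I)^{-1},\ 2I,\dots$, and its convergents are alternately lower and upper bounds. It retains the positivity and periodicity of Euclid's expansion, but in general its partial quotients are not integers. For scalars, Lagrange's theorem supplies all three properties at once. This paper asks whether the same is possible for matrices.

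Lagrange's theorem has been extended to the complex numbers [2] and to the Heisenberg group [3]. Lukyanenko and Vandehey [4] treat a wide class of continued fractions attached to groups of real rank one, and show that the periodic points are the fixed points of loxodromic elements. Positive partial quotients from real quadratic rings are studied in [5], and periodic expansions over rings of $S$-integers in [6].

The group here is $Sp(2n,\mathbb Z)$, of rank $n$, and a symmetric matrix has no canonical integer part. The real semigroup of Riccati maps is well understood [7,8,9], but its factorizations do not respect integrality. No earlier treatment of the present question is known to the author.

The paper has four parts. Part I gives the definitions and a necessary condition. Part II gives a square root which satisfies this condition and has no expansion. Part III shows that the condition becomes sufficient after bordering, and works an example. Part IV treats the Riccati equation. The proofs are in Appendices A, B and C. The main borrowed tools are Nikulin's gluing of lattices [10], the Whitehead lemma of algebraic K-theory, and the Carter–Keller theorem [12].

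## II. Part I: Regular Expansions Of A Symmetric Matrix

The inequality $A>B$ means that $A-B$ is symmetric positive definite, and $A\oplus B$ is the block diagonal sum.

**Definition:** A *regular expansion* $X=[A_0;A_1,A_2,\dots]$ is an infinite sequence of symmetric integer matrices, with $A_j>0$ for $j\ge1$, such that

$$R_N=A_0+\big(A_1+(A_2+\cdots+A_N^{-1})^{-1}\big)^{-1}\longrightarrow X. \tag{1}$$

It is *periodic*, with period $p$, if $A_{j+p}=A_j$ for all large $j$. A bar denotes the repeating block.

No rule for selecting the $A_j$ is imposed. Every regular expansion gives the a priori bounds

$$R_0<R_2<\cdots<X<\cdots<R_3<R_1. \tag{2}$$

**Definition:** A *rational vector* of $X$ is a nonzero $v\in\mathbb Z^n$ with $Xv\in\mathbb Z^n$.

A matrix with a rational vector has no regular expansion (Lemma 1). For $n=1$, the absence of a rational vector of $S^{1/2}$ says that $S$ is not a perfect square. The natural matrix form of Lagrange's theorem would therefore be that $S^{1/2}$ has a periodic regular expansion whenever it has no rational vector.

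## III. Part II: A Square Root With No Regular Expansion

**Theorem 1:** Let $\Gamma,\Gamma'>0$ be integer matrices with even diagonal entries and $\Gamma\Gamma'=2I$. Suppose that their size $n$ is not divisible by 8. Then $\Gamma/\sqrt2$ has no rational vector, and it has no regular expansion, periodic or otherwise.

**Example 1:** Let

$$S_*=\begin{bmatrix}3&0&2&2\\0&3&2&-2\\2&2&3&0\\2&-2&0&3\end{bmatrix},\qquad \Gamma=\tfrac12(S_*+I),\qquad \Gamma'=4I-\Gamma .$$

The eigenvalues of $\Gamma$ are $2\pm\sqrt2$, so $\Gamma\Gamma'=2I$ and $S_*^{1/2}=\Gamma/\sqrt2$. Lagrange's theorem thus fails for $S_*$, and for the direct sum of any odd number of copies of $S_*$.

The restriction on $n$ is needed. If $G$ is a Gram matrix of the lattice $E_8$, then $\Gamma=2G$ and $\Gamma'=G^{-1}$ satisfy the other hypotheses, and $\sqrt2\,G=[G;\overline{2G^{-1},2G}]$.

## IV. Part III: Lagrange's Theorem For Bordered Matrices

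**Theorem 2:** For an integer matrix $S>0$ of size $n$, the following are equivalent.

(a) $S^{1/2}$ has no rational vector.

(b) No eigenvalue $s$ of $S$ is the square of a totally positive element of $\mathbb Q(s)$.

(c) The equation $P^2-SQ^2=I$ has a solution $P,Q>0$ in $\mathbb Z[S]$.

(d) There is a diagonal integer matrix $D>0$ of size $10n+54$ such that $(S\oplus D)^{1/2}$ has a periodic regular expansion.

(e) $S^{1/2}\oplus Y$ has a regular expansion for some real symmetric $Y$.

Under the hypothesis $S>I$ of [1], the period can be made independent of both $S$ and $n$.

**Theorem 3:** (3a) Let $S>I$ be an integer matrix of size $n$ such that $S^{1/2}$ has no rational vector, and let $k=2n+8$. For every sufficiently large integer $m$ there are integer matrices $B,C,B''>0$ with

$$\big(S\oplus(m^2-1)I_k\big)^{1/2}=[\,B;\ \overline{C,\ 2B'',\ C,\ 2B}\,]. \tag{3}$$

(3b) The period four in (3a) cannot be lowered in general. If $S=7$, $m\ge2$, and $7(m^2-1)$ is not a square, then the left side of (3) has no regular expansion of period less than four, for any $k$.

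The construction behind both theorems will now be described. A symplectic matrix $\begin{bmatrix}a&b\\c&d\end{bmatrix}$ acts by $Z\mapsto(aZ+b)(cZ+d)^{-1}$. Direct sums of symplectic matrices are taken in each of the four blocks. Put

$$u(B)=\begin{bmatrix}I&B\\0&I\end{bmatrix},\quad l(C)=\begin{bmatrix}I&0\\C&I\end{bmatrix},\quad t(V)=\begin{bmatrix}V&0\\0&V^{-T}\end{bmatrix},\quad \rho_m=\begin{bmatrix}mI&(m^2-1)I\\I&mI\end{bmatrix}.$$

Then $\rho_m$ fixes $\sqrt{m^2-1}\,I$, and

$$t(V)u(B)=u(VBV^T)t(V),\qquad t(V)l(C)=l(V^{-T}CV^{-1})t(V). \tag{4}$$

A *positive word* is a product $u(B_0)l(C_1)u(B_1)\cdots l(C_r)u(B_r)$, $r\ge1$, whose arguments are positive definite integer matrices. If it fixes a matrix $Z>0$, then Lemma 1(b) gives

$$Z=[B_0;\overline{C_1,B_1,\dots,C_r,B_r+B_0}]. \tag{5}$$

**Definition:** A matrix $h=\begin{bmatrix}a&b\\c&d\end{bmatrix}\in Sp(2n,\mathbb Z)$ is a *Riccati matrix* if $d$ is invertible, $bd^{-1}>0$ and $d^{-1}c>0$.

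Such a matrix equals $u(bd^{-1})t(d^{-T})l(d^{-1}c)$, and these factors are in general only rational. The purpose of the border is to absorb their denominators. Lemma 4 provides integer matrices $F>0$, of size $k$, and $y$, of size $n\times k$, with

$$yF^{-1}y^T=bd^{-1},\qquad \det F=|\det d|. \tag{6}$$

Given an integer matrix $H>0$ of size $n$, set

$$V=\begin{bmatrix}a&y\\y^Tc&F\end{bmatrix},\qquad C=(c\oplus I)V^{-1}, \tag{7a}$$

$$B=\begin{bmatrix}H&-y\\-y^T&mI-F\end{bmatrix},\qquad B'=(H\oplus0)+(c\oplus I)^{-1}\big((d\oplus mI)-V^{-T}\big). \tag{7b}$$

Lemma 5 shows that $V$ is unimodular, that $B,C,B'$ are positive definite integer matrices for large $m$, and that

$$\big(u(H)\,h\,u(H)\big)\oplus\rho_m=u(B)\,l(C)\,t(V)\,u(B'). \tag{8}$$

It remains to remove the factor $t(V)$. In Theorem 3 it cancels by symmetry, and $B''=VB'V^T$. In Theorem 2 a longer product is required.

## V. A Numerical Example

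**Example 2:** The number $\sqrt{21}=[4;\overline{1,1,2,1,1,8}]$ has period six. From $55^2-21\cdot12^2=1$ one obtains

$$\begin{bmatrix}55&252\\12&55\end{bmatrix}=u(4)\begin{bmatrix}7&4\\12&7\end{bmatrix}u(4).$$

Equation (6) is solved by $y=2$, $F=7$, so one extra row is enough here. With $H=4$ and $m=9$, equations (7) give

$$V=\begin{bmatrix}7&2\\24&7\end{bmatrix},\quad B=\begin{bmatrix}4&-2\\-2&2\end{bmatrix},\quad C=\begin{bmatrix}84&-24\\-24&7\end{bmatrix},\quad B''=\begin{bmatrix}260&894\\894&3074\end{bmatrix}.$$

Hence $\operatorname{diag}(21,80)^{1/2}=[B;\overline{C,2B'',C,2B}]$. The first upper bound is $R_1=\operatorname{diag}(55/12,\,9)$.

## VI. Part IV: Application To The Riccati Equation

The steady state of the Riccati recursion considered in [1] satisfies

$$X=P_0+A\,(W+X^{-1})^{-1}A^T. \tag{9}$$

**Theorem 4:** Let $P_0>0$ and $W>0$, let $A$ be invertible, and suppose that $u(P_0)t(A)l(W)$ has integer entries. If $X>0$ solves (9), then $X\oplus D^{1/2}$ has a periodic regular expansion for some diagonal integer matrix $D>0$ of size $10n+54$.

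## VII. Summary and Conclusions

Lagrange's theorem is false for square roots of positive definite integer matrices. Once a diagonal border is allowed, a rational vector is the only obstruction. When that obstruction is absent and $S>I$, period four suffices.

The border sizes are not claimed to be minimal, and no bound on the period is obtained in Theorems 2 and 4. It is not decided here whether a border is ever necessary when $S>I$, or when $n$ is 2 or 3.

## Appendix A

**Lemma 1:** Let the $A_j$ be symmetric integer matrices with $A_j>0$ for $j\ge1$. Put $X_0=X$ and $X_{j+1}=(X_j-A_j)^{-1}$.

(a) If $R_N\to X$, then (2) holds, all $X_j$ exist, and $X_j>0$ for $j\ge1$.

(b) If the $A_j$ take finitely many values, and the $X_j$ exist and are positive definite for $j\ge1$, then $R_N\to X$.

(c) A matrix with a regular expansion has no rational vector.

Proof: (a) Inversion reverses order. Hence, for $N\ge1$, the map $Z\mapsto[A_0;\dots,A_N,Z]$ takes the cone $Z>0$ onto the open order interval between $R_{N-1}$ and $R_N$, whose lower end has even index. All later convergents lie in this interval, which gives (2). Then $X$ also lies in it, and its preimage is $X_{N+1}$.

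(b) Put $Y_j=[A_j;\dots,A_N]$ for $1\le j\le N$. Both $X_j$ and $Y_j$ lie between $A_j$ and $A_j+A_{j+1}^{-1}$. So there is a fixed $\theta<1$ with $X_j-A_j\le\theta X_j$ and $Y_j-A_j\le\theta Y_j$. Let $\delta_j$ be least with $Y_j\le(1+\delta_j)X_j$ and $X_j\le(1+\delta_j)Y_j$. For $j<N$,

$$Y_j-X_j=Y_{j+1}^{-1}-X_{j+1}^{-1}\le\delta_{j+1}X_{j+1}^{-1}\le\theta\delta_{j+1}X_j,$$

and likewise with $X$ and $Y$ exchanged. Thus $\delta_j\le\theta\delta_{j+1}$. Since $\delta_N$ is bounded, $\delta_1\to0$ as $N\to\infty$.

(c) Let $v_0$ be a rational vector and put $v_{j+1}=(X_j-A_j)v_j$. By induction $v_j$ is a rational vector of $X_j$. For $j\ge1$,

$$0<v_{j+1}^TX_{j+1}v_{j+1}=v_j^T(X_j-A_j)v_j<v_j^TX_jv_j .$$

This is an infinite decreasing sequence of positive integers, which is impossible. Q.E.D.

The following notation will be used:

$$E(A)=\begin{bmatrix}A&I\\I&0\end{bmatrix},\qquad M_j=E(A_0)\cdots E(A_{j-1}),\qquad \Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$

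One has $M_j^T\Omega M_j=(-1)^j\Omega$ and $E(A)\binom ZI=\binom{A+Z^{-1}}IZ$. The first block column of $M_j$ is therefore $\binom{R_{j-1}}IQ_j$, with $Q_j$ invertible. The column space of $\binom ZI$ is called the *graph* of $Z$.

**Proof of Theorem 1:** Let $X=\Gamma/\sqrt2$. It has no rational vector, since $\Gamma$ is an invertible integer matrix. Suppose that it has a regular expansion. As in the classical reduction of binary forms, put

$$J_j=M_j^{-1}\begin{bmatrix}0&\Gamma\\\Gamma'&0\end{bmatrix}M_j .$$

Then $J_j^2=2I$, and $\Omega J_j=(-1)^jM_j^T\operatorname{diag}(\Gamma',-\Gamma)M_j$ is a symmetric integer matrix with even diagonal. Using $J_{j+1}=E(A_j)^{-1}J_jE(A_j)$, one can write

$$J_j=\begin{bmatrix}B_j&G_{j-1}\\G_j&-B_j^T\end{bmatrix},\qquad A_jG_j=B_j+B_{j+1}^T, \tag{A.1}$$

where each $G_j$ is symmetric with even diagonal. With $K_j=X^{-1/2}R_{j-1}X^{-1/2}$,

$$G_j=(-1)^j\sqrt2\;Q_j^TX^{1/2}(K_j^2-I)X^{1/2}Q_j .$$

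By (1) and (2), $K_j>I$ for even $j$, and $0<K_j<I$ for large odd $j$. Hence $G_j>0$ for all large $j$.

Fix a large $j$, and let $B$ be either $B_j$ or $B_{j+1}^T$. The equations $J_j^2=J_{j+1}^2=2I$ show that $B$ is self-adjoint for the inner product $G_j$, and that

$$2I-B^2=G_{j\mp1}G_j .$$

The right side has positive eigenvalues, so the eigenvalues of $B^2-I$ lie in $[-1,1)$. The product of the nonzero eigenvalues of an integer matrix is a nonzero integer. Hence those of $B^2-I$ all equal $-1$. Consequently $B^3=B$, and $BG_j^{-1}=BG_{j\mp1}$ is an integer matrix.

Thus $e_1=B_j^2$ and $e_2=(B_{j+1}^T)^2$ are orthogonal projections for $G_j$, and each $e_iG_j^{-1}$ is an integer matrix. Put $f_i=I-e_i$. The ranges of $f_1$ and $f_2$ meet only in zero, by (A.1). So the self-adjoint integer matrix $f_1f_2f_1$ has its eigenvalues in $[0,1)$, and must vanish. It follows that $f_2f_1=0$, that is, $I=e_1+e_2-e_2e_1$.

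Multiplying on the right by $G_j^{-1}$ shows that $G_j^{-1}$ is an integer matrix. Then $G_j$ is positive definite, even and unimodular. This forces $8\mid n$ [13, Ch. V], a contradiction. Q.E.D.

## Appendix B

Symmetric matrices $(X,X')$ will be called a *hyperbolic pair* if some $g\in Sp(2n,\mathbb Z)$ satisfies

$$g\binom XI=\binom XI\Lambda,\qquad g\binom{X'}I=\binom{X'}I\Lambda',\qquad \Lambda^{-r}\to0,\quad \Lambda'^{\,r}\to0\quad(r\to\infty).$$

The property is preserved by direct sums. By conjugation of $g$, it is also preserved by a common symmetric integer translation, and by inversion when both matrices are invertible. The matrix $X$ of such a pair has no rational vector, because a nonzero integer vector cannot tend to zero under $g^{-r}$.

**Lemma 2:** In Theorem 2, (a) implies (b), and (b) implies (c). If (c) holds, then $(S^{1/2},-S^{1/2})$ is a hyperbolic pair for $g=\begin{bmatrix}P&SQ\\Q&P\end{bmatrix}$.

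Proof: Suppose $s=\mu(s)^2$, where $\mu$ is a rational polynomial and $\mu(s)$ is totally positive. Let $f$ be the minimal polynomial of $s$. Then $S^{1/2}=\mu(S)$ on the nonzero rational subspace $\ker f(S)$, which yields a rational vector. So (a) implies (b).

Assume (b). The algebra $\mathcal A=\mathbb Q[S][\vartheta]/(\vartheta^2-S)$ is a product of totally real fields. Its homomorphisms to $\mathbb R$ are $\sigma_s^\pm:(S,\vartheta)\mapsto(s,\pm\sqrt s)$, where $s$ runs over the distinct eigenvalues. Every field factor carries homomorphisms of both signs. This is clear when $s$ is not a square in $\mathbb Q(s)$. When $s=\mu^2$, it holds because (b) forces $\mu$ to have conjugates of both signs.

By Dirichlet's unit theorem there is therefore a unit $\eta$ of the maximal order with $|\sigma_s^+\eta|>1>|\sigma_s^-\eta|$ for every $s$. Let $\bar\eta$ be its image under $\vartheta\mapsto-\vartheta$. Some positive even power of $\eta/\bar\eta$ lies in the order $\mathbb Z[S][\vartheta]$. Writing it as $P+Q\vartheta$ gives (c).

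For the last statement, $\Lambda=P+QS^{1/2}>I$ and $\Lambda'=\Lambda^{-1}$. Q.E.D.

**Lemma 3:** Let $(X,X')$ be a hyperbolic pair for $g$, and let $H>0$ be an integer matrix with $X>H$ and $X'<-H$. Then $h=u(-H)g^ru(-H)$ is a Riccati matrix for all large $r$.

Proof: Decomposition along the two graphs gives

$$h=\binom{X-H}{I}\,\Lambda^r(X-X')^{-1}\,\big[\,I,\ -X'-H\,\big]+o(1).$$

Hence $d$ is invertible for large $r$, and $d^{-1}\to0$. It follows that $bd^{-1}\to X-H>0$ and $d^{-1}c\to(-X'-H)^{-1}>0$. Q.E.D.

**Lemma 4:** For every Riccati matrix, (6) has a solution with $k=2n+8$.

Proof: Two published facts are used.

1. Every nondegenerate symmetric $\mathbb Q/\mathbb Z$-valued bilinear form on a finite abelian group comes from a quadratic form $q$ [11].
2. Such a $q$ is the discriminant form of a positive definite even lattice of any rank which exceeds the minimal number of generators and is congruent to the signature of $q$ modulo 8 [10, Cor. 1.10.2].

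After adding copies of $\mathbb Z$, these show that every such bilinear form with at most $n$ generators is the form on $N^*/N$ for a positive definite integral lattice $N$ of rank $n+8$. Here the star denotes the dual lattice.

Give $\mathbb R^n$ the inner product $bd^{-1}$, and let $L=\mathbb Z^n$, so that $L^*=db^{-1}\mathbb Z^n$. The identity $a^Td-c^Tb=I$ shows that $M=L\cap L^*$ equals $d\mathbb Z^n$. Thus $M$ is an integral lattice of determinant $|\det b\,\det d|$. Since $M^*=L+L^*$, the group $M^*/M$ is the orthogonal sum of $L/M$ and $L^*/M$. The second summand is therefore nondegenerate. It has order $|\det b|$ and at most $n$ generators.

Choose $N$ as above, with an isomorphism $\psi:L^*/M\to N^*/N$ which reverses the sign of the form. Let

$$\mathcal L=\{(v,w)\in L^*\oplus N^*:\ \psi(v+M)=w+N\}.$$

This is a positive definite integral lattice of rank $2n+8$. It contains $M\oplus N$ with index $|\det b|$, so its determinant is $|\det d|$. The standard basis vectors of $L$ have integer inner products with $\mathcal L$. Let $F$ be the Gram matrix of a basis of $\mathcal L$, and let $y$ be the matrix of inner products between the two bases. Then $yF^{-1}y^T$ is the Gram matrix $bd^{-1}$ of $L$. Q.E.D.

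**Lemma 5:** Let $h$ be a Riccati matrix, and let $(y,F)$ be any solution of (6). Then $V$ is unimodular and (8) holds. The matrices $B,C,B'$ are symmetric integer matrices, and are positive definite for large $m$.

Proof: The Schur complement of $F$ in $V$ is $a-bd^{-1}c=d^{-T}$. Hence $\det V=\pm1$, the matrix $C$ has integer entries, and the upper left block of $V^{-1}$ is $d^T$. Next,

$$C^{-1}=\begin{bmatrix}ac^{-1}&y\\y^T&F\end{bmatrix}$$

is symmetric. Its Schur complement is $ac^{-1}-bd^{-1}=d^{-T}(d^{-1}c)^{-1}d^{-1}>0$. So $C>0$.

Put $B_0=B-(H\oplus0)=(ac^{-1}\oplus mI)-C^{-1}$. The integer symplectic matrices $h\oplus\rho_m$ and $u(B_0)l(C)t(V)$ have the same first block column. They therefore differ by a right factor $u(B_1)$, with $B_1$ symmetric and integer. Comparison of the lower right blocks gives

$$(c\oplus I)B_1+V^{-T}=d\oplus mI .$$

So $B'=(H\oplus0)+B_1$, which proves (8).

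The upper left blocks of $B_0$ and $B_1$ vanish. Each of $B,B'$ is thus the sum of $0\oplus mI$ and a matrix independent of $m$ with upper left block $H$. Both are positive definite for large $m$. Q.E.D.

**Proof of (3a):** Apply Lemmas 2 and 3 with $H=I$. A high power $g$ of the matrix of Lemma 2 then equals $u(I)hu(I)$, with $h$ a Riccati matrix. By Lemmas 4 and 5,

$$g\oplus\rho_m=u(B)l(C)t(V)u(B').$$

The map $\begin{bmatrix}a&b\\c&d\end{bmatrix}\mapsto\begin{bmatrix}d^T&b^T\\c^T&a^T\end{bmatrix}$ reverses products. It fixes $u(B)$, $l(C)$, $u(B')$ and $g\oplus\rho_m$, and sends $t(V)$ to $t(V^{-1})$. Hence also $g\oplus\rho_m=u(B')t(V^{-1})l(C)u(B)$. By (4),

$$(g\oplus\rho_m)^2=u(B)\,l(C)\,u(2VB'V^T)\,l(C)\,u(B).$$

This positive word fixes $S^{1/2}\oplus\sqrt{m^2-1}\,I$, and (5) gives (3). Q.E.D.

**Proof of (3b):** Suppose that an expansion has period $p\le3$ from an index $j\ge1$ on. By Lemma 1, $X_{j+p}=X_j$. So $g=M_{j+p}M_j^{-1}$ preserves the graph of $\sqrt7\oplus\sqrt{m^2-1}\,I$. It also preserves the Galois conjugates of this graph and their intersections. Therefore $g=g_1\oplus g_2$, where $g_1\in GL(2,\mathbb Z)$ multiplies $\binom{\sqrt7}1$ by a unit $\epsilon\in\mathbb Z[\sqrt7]$ of norm $(-1)^p$. No unit has norm $-1$, so $p=2$.

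Now $g$ is conjugate by $M_j$ to $w=u(A_j)l(A_{j+1})$. On the graph of $X_j$, the matrix $w$ acts as $I+A_{j+1}X_j$, whose eigenvalues exceed 1. So $\epsilon>1$, and the characteristic polynomial of $g_2$ is the product of a polynomial $\chi$ over $\mathbb Q(\sqrt{m^2-1})$, with all roots greater than 1, and its conjugate. The minimal polynomial of $\epsilon$ is irreducible over that field and has the root $\epsilon^{-1}<1$. It divides neither factor.

The eigenspace of $g+g^{-1}$ for $\epsilon+\epsilon^{-1}$ is thus exactly the plane of $g_1$. On the other hand,

$$w+w^{-1}=\operatorname{diag}(2I+A_jA_{j+1},\ 2I+A_{j+1}A_j).$$

So $M_j^{-1}$ carries the integer vectors of that plane to a lattice with a basis $\binom v0,\binom0{v'}$, where $v^Tv'=1$. Here $A_jv'=\alpha v$ and $A_{j+1}v=\beta v'$, with positive integers $\alpha=v'^TA_jv'$ and $\beta=v^TA_{j+1}v$.

Hence $g_1$ is conjugate in $GL(2,\mathbb Z)$ to $u(\alpha)l(\beta)$, and $\sqrt7$ is equivalent to $[\overline{\alpha,\beta}]$. Equivalent numbers have the same tail, by Serret's theorem. This contradicts $\sqrt7=[2;\overline{1,1,1,4}]$. Q.E.D.

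## Appendix C

Two difficulties arise without the hypothesis $S>I$. There may be no matrix $H$ as in Lemma 3, and the symmetry which cancelled $V$ is lost. Lemmas 6 and 7 deal with these in turn.

**Lemma 6:** Let $(X,X')$ be a hyperbolic pair of size $n$ with $X>0>X'$. There are $z\in\mathbb Z^n$ and a nonempty open interval $\mathcal J$ with the following property. Let $e$ be a sufficiently large integer, and let $(x,x')$ be a scalar hyperbolic pair with $x\in e+\mathcal J$ and $x'<0$. Put

$$A=\begin{bmatrix}0&-z\\-z^T&e\end{bmatrix},\qquad Y=\big((X\oplus x)-A\big)^{-1},\qquad Y'=\big((X'\oplus x')-A\big)^{-1}.$$

Then $(Y,Y')$ is a hyperbolic pair, $Y'<0$, and $Y>2H$ for some integer matrix $H>0$.

Proof: By Minkowski's reduction theory, there is a constant $\mu$, depending only on $n$, with this property: a positive definite $Y$ of size $n+1$ whose values on nonzero integer vectors exceed $\mu$ satisfies $U^TYU>2I$ for some unimodular $U$. One may then take $H=U^{-T}U^{-1}$.

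Only finitely many nonzero $v\in\mathbb Z^n$ have $v^TX^{-1}v\le\mu$. For each of them $X^{-1}v\notin\mathbb Q^n$, since $X$ has no rational vector. So the $z\in\mathbb Q^n$ with $v^TX^{-1}z\in\mathbb Q$ form a proper subspace. Choose an integer vector $z$ outside these finitely many subspaces.

Put $\delta=x-e-z^TX^{-1}z$. For $\delta>0$, the value of the form $Y$ at $(v,i)\in\mathbb Z^n\times\mathbb Z$ is

$$v^TX^{-1}v+\delta^{-1}\big(v^TX^{-1}z-i\big)^2 .$$

For all small $\delta>0$ this exceeds $\mu$ at every nonzero $(v,i)$, which defines $\mathcal J$. Finally, $(X'\oplus x')-A<0$ for large $e$, uniformly in $x'<0$. Q.E.D.

**Lemma 7:** Let $V$ be unimodular of size $\nu+k$, where $\nu\ge1$, and suppose that both of its off-diagonal blocks have rank $\nu$. Put $K=2(\nu+2k)$, and extend $V$ by the identity to size $\nu+K$. Then some nonempty product of matrices $U^TVU$, with each $U\in I_\nu\oplus GL(K,\mathbb Z)$, equals $I$.

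Proof: Put $N=\nu+k$. First work on $\mathbb Z^N\oplus\mathbb Z^N$, with $V$ acting on the first summand, and let $\mathcal G=I_\nu\oplus GL(k+N,\mathbb Z)$. In this proof $u(\beta)$ and $l(\beta)$ are allowed any integer $N\times N$ argument. Then $u(\beta)\in\mathcal G$ if the first $\nu$ rows of $\beta$ vanish, and $l(\beta)\in\mathcal G$ if its first $\nu$ columns vanish. One has

$$u(\beta_1)Vu(\beta_2)V=u(\beta_1+V\beta_2)V^2,\qquad l(\beta_1)Vl(\beta_2)V=l\big((\beta_1V+\beta_2)V^{-1}\big)V^2 .$$

As the factors on the left range over these elements of $\mathcal G$, the arguments on the right fill subgroups of finite index, by the rank hypothesis. So there is an integer $q\ge1$ such that, whenever $\beta\equiv0\pmod q$, both $u(\beta)V^2$ and $l(\beta)V^2$ have the form $W_1VW_2V$ with $W_i\in\mathcal G$.

Choose an even $r\ge8$ with $V^r\equiv I\pmod{q^2}$. It may be taken as large as desired. Write the $N\times N$ matrix $\Psi=V^{-r}$ as $I+q\beta$, so that $q$ divides $\beta$. Whitehead's identity is

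$$u(qI)\,l(\beta)\,u(-q\Psi^{-1})\,l(-\Psi\beta)=\operatorname{diag}(\Psi,\Psi^{-1}).$$

Multiply it on the right by $V^r$, and move one factor $V^2$ to a position after each of the four factors. This keeps their arguments divisible by $q$. The result is

$$W_1VW_2V\cdots W_rV=\operatorname{diag}(I,\Psi^{-1})\in\mathcal G,\qquad W_i\in\mathcal G .$$

Define $U_i\in\mathcal G$ by $U_1^T=W_1$ and $U_{i-1}U_i^T=W_i$. Then

$$\prod_{i=1}^rU_i^TVU_i=I_\nu\oplus\Theta,$$

and $\det\Theta=1$ because $r$ is even.

Now adjoin $k+N$ further coordinates, on which $V$ is the identity. By [12], every element of $SL(j,\mathbb Z)$, $j\ge3$, is a product of elementary matrices whose number is bounded in terms of $j$ alone. Each elementary matrix is a product of three matrices of the form $U^TU$ with $U$ unimodular. To see this, take $G=\begin{bmatrix}2&1\\1&1\end{bmatrix}\oplus1$, which has this form, and $\tau=\begin{bmatrix}I_2&v\\0&1\end{bmatrix}$. Then

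$$G\cdot(\tau G^{-1}\tau^T)\cdot(\tau^{-T}\tau^{-1})=\begin{bmatrix}I_2&v'\\0&1\end{bmatrix},\qquad v'=\begin{bmatrix}1&1\\1&0\end{bmatrix}v,$$

and $v'$ is an arbitrary integer vector.

If $r$ was chosen large enough, the $U_i$ can therefore be extended to the new coordinates so that the product becomes $I_\nu\oplus\Theta\oplus\Theta^{-1}$. Let $\Pi$ be the permutation matrix which exchanges the last two blocks. Replacing every $U_i$ by $U_i\Pi$ gives the product $I_\nu\oplus\Theta^{-1}\oplus\Theta$. The two products together give $I$. Q.E.D.

**Lemma 8:** If $(X,X')$ is a hyperbolic pair of size $n$ with $X>0>X'$, then $X\oplus D^{1/2}$ has a periodic regular expansion for some diagonal integer matrix $D>0$ of size $10n+54$.

Proof: The numbers $\sqrt{d_1}$, for large nonsquare $d_1$, are dense modulo 1. So Lemma 6 applies with $(x,x')=(\sqrt{d_1},-\sqrt{d_1})$ for a suitable $d_1$. Call the resulting matrices $A^{(1)},Y_1,Y_1',H_1$.

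Apply Lemma 6 a second time, to $(Y_1-H_1,\ Y_1'-H_1)$, with

$$d_2=f^2+s,\qquad x=(\sqrt{d_2}-f)^{-1},\qquad x'=(-\sqrt{d_2}-f)^{-1}.$$

For a fixed positive integer $s$, one has $x=2f/s+o(1)$ as the integer $f\to\infty$. Thus, if $s$ is large, the hypothesis on $x$ holds for arbitrarily large $e$. Call the resulting matrices $A^{(2)},Y_2,Y_2',H_2$. Take $e$ so large that $(H_1\oplus0)+A^{(2)}>0$.

Put $\nu=n+2$, $k=2\nu+8$, $K=2(\nu+2k)=10n+52$, and

$$D=d_1\oplus d_2\oplus(m^2-1)I_K .$$

Begin the expansion of $X\oplus D^{1/2}$ with

$$A_0=A^{(1)}\oplus f\oplus(m-1)I_K,\qquad A_1=\big((H_1\oplus0)+A^{(2)}\big)\oplus I_K .$$

Since $\sqrt{m^2-1}=[m-1;\overline{1,2m-2}]$, this gives $X_1>0$ and

$$X_2=\big(H_2\oplus(m-1)I_K\big)+Z,\qquad Z=(Y_2-H_2)\oplus\sqrt{m^2-1}\,I_K>0 .$$

By (5) and Lemma 1(b), it is enough to find a positive word which fixes $Z$.

Lemma 3 applies to $(Y_2-H_2,\ Y_2'-H_2)$ with $H=H_2$. It gives $g=u(H_2)hu(H_2)$, with $h$ a Riccati matrix, such that $g\oplus\rho_m$ fixes $Z$. Take $(y,F)$ from Lemma 4 and $V$ from (7a). The blocks $y$ and $y^Tc$ have rank $\nu$, by (6).

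Extend $y$ by zero columns, and $F$ by an identity block, to size $K$. For every $U\in GL(K,\mathbb Z)$, the pair $(yU,U^TFU)$ again solves (6), and $V$ is replaced by $V_U=(I\oplus U)^TV(I\oplus U)$. By Lemma 5 and (4), for large $m$,

$$g\oplus\rho_m=w_U\,t(V_U),$$

where $w_U$ is a positive word.

Lemma 7 gives $U_1,\dots,U_r$, independent of $m$, with $V_{U_1}\cdots V_{U_r}=I$. Choose $m$ large enough for all of them. Multiply the $r$ factorizations, and move the factors $t(V_{U_i})$ to the right by (4), where they cancel. Then $(g\oplus\rho_m)^r$ is a positive word, and it fixes $Z$. Q.E.D.

**Proof of Theorem 2:** Lemma 2 gives (a)$\Rightarrow$(b)$\Rightarrow$(c). Lemmas 2 and 8 give (c)$\Rightarrow$(d), and (d)$\Rightarrow$(e) is immediate. A rational vector of $S^{1/2}$, extended by zeros, is a rational vector of $S^{1/2}\oplus Y$. So (e)$\Rightarrow$(a) by Lemma 1(c). Q.E.D.

**Proof of Theorem 4:** The matrix $h=u(P_0)t(A)l(W)$ preserves the graph of $X$. The map $l(W)t(A^{-1})u(P_0)$ sends the compact convex set $0\le Z\le W^{-1}$ continuously into its positive definite part. By Brouwer's theorem it has a fixed point $Z>0$. Then $h$ preserves the graph of $X'=-Z$.

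As in [8], $h$ strictly increases the quadratic form $\binom\xi\zeta\mapsto\xi^T\zeta$ on nonzero vectors. On the two graphs this says that

$$\Lambda^TX\Lambda>X,\qquad \Lambda'^TZ\Lambda'<Z .$$

So $(X,X')$ is a hyperbolic pair with $X>0>X'$, and Lemma 8 applies. Q.E.D.
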